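\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Hard-label Black-box Attack with a Global Guarantee:\\ An Averaging-based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close an attacker can get to the smallest adversarial perturbation when it sees only predicted labels. Existing guarantees need a smooth decision boundary or a convex class, so they do not cover decision trees, nearest-neighbor rules or ReLU networks. We give an attack for every classifier on $\R^d$ whose adversarial and benign regions are unions of $N$ and $M$ unknown convex cells. Call an adversarial example $\epsilon$-robust if it survives every change smaller than $\epsilon$ times its distortion. For any fixed $c>1/\epsilon^2-1$, the attack uses $\tO(dN(M^c+N))$ queries and polynomial time, and its $\ell_2$ distortion is at most that of the best $\epsilon$-robust example in the whole space. No exponent below $1/\epsilon^2-1$ is possible, even for one oblique decision tree. When the boundary is flat near the minimal perturbation, the attack comes within a factor $1+\delta$ of the true minimum at a cost polynomial in $1/\delta$. It estimates no gradients: it collects distant adversarial examples and averages them in pairs until their noise cancels.
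\end{abstract}

\section{Introduction}

Machine learning models can be fooled by small changes to their inputs~\cite{szegedy,carlini}, and such changes can often be found from the predicted labels alone~\cite{brendel}. Cheng et al.~\cite{cheng} turned this \emph{hard-label} attack into an optimization problem. They minimize $g(\theta)$, the distance from the original example to the first adversarial example in direction $\theta$. Since $g$ can be evaluated by queries, the method can be run on models with no gradient, and they used it to attack gradient boosting decision trees (GBDT).

Their analysis leaves two gaps. It assumes that $g$ is smooth, or at least Lipschitz, whereas $g$ can be discontinuous for a single tree. It also promises only a stationary point, whereas an attack is judged by how its distortion compares with the global minimum. With white-box access the minimum can be computed for all of these models, by cutting the space into convex cells of constant label and solving one convex program per cell~\cite{yang}. This raises the question: \emph{can labels alone give a global guarantee for such non-convex, discontinuous models, at a cost polynomial in the dimension and the number of cells?}

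No attack can find an arbitrarily small isolated cell, so the answer has to depend on the width of the target. In this paper we show that angular width is the deciding quantity, and we determine the exponent it produces. Suppose that the adversarial region contains a thin plate at distance $r$ which faces the original example and has angular radius $\varphi$. Then distortion $(1+\delta)r$ is achievable with $M^{c}\cdot\mathrm{poly}(d,N,1/\delta,\ln M)$ queries for every $c>\cot^2\varphi$ (Theorem~\ref{thm:main}), and not for any $c<\cot^2\varphi$ (Theorem~\ref{thm:lower}). The query count is linear in $d$. Nothing is assumed about the size, conditioning or position of the cells, and the plate may cross many of them. To our knowledge this is the first such guarantee for general piecewise linear classifiers.

The main new tool is a way to shorten adversarial examples. Among any $N+1$ of them, two share a cell, so their average is adversarial. Repeating this step produces an adversarial average of about $d$ random examples, in which the noise has cancelled. As a by-product, if Gaussian noise of length about $\sigma\sqrt d$ fools the classifier with constant probability, we can find an adversarial example of length about $\sigma\sqrt{2\ln N}$ (Theorem~\ref{thm:noise}).

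\section{Background and Related work}

We first fix the setting, then review earlier guarantees and explain why their methods do not extend to it.

\subsection{Problem Setting}

Let $f$ be a Borel classifier on $\R^d$, $d\ge2$, and place the original example at the origin. The \emph{adversarial region} is $A=\{x:f(x)\ne f(0)\}$. For a targeted attack, let $A$ be the region of the target label; everything below is unchanged. A query reveals whether a chosen point of $\R^d$ lies in $A$. The distortion of $x\in A$ is its Euclidean norm $\|x\|$, and $r^*=\inf_{x\in A}\|x\|$. Running time counts real arithmetic operations, exponentials and random draws.

\begin{definition}
The set $A$ has \emph{$(N,M)$ cells} if $A$ is a union of at most $N$ convex sets and $\R^d\setminus A$ is a union of at most $M$ convex sets.
\end{definition}

The cells may overlap. The attacker knows the bounds $N$ and $M$, but is never told which cell contains a query. Our attack competes with the following sets.

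\begin{definition}
For a unit vector $\theta$, a distance $r>0$, an angle $\varphi\in(0,\pi/2)$ and a thickness $\delta\in(0,1]$, the \emph{plate} is the open convex set
\[
P(\theta,r,\varphi,\delta)=\{x:\ r<\ip{\theta}{x}<(1+\delta)r,\ \ \angle(x,\theta)<\varphi\}.
\]
\end{definition}

If $A$ contains this plate, then $g(\theta')\le r/\cos\angle(\theta',\theta)$ for all $\theta'$ within angle $\varphi$ of $\theta$. This bounds $g$ from above on one cap. Inside the cap $g$ may still be discontinuous and have many local minima.

\subsection{White-box attacks}

Yang et al.~\cite{yang} decompose tree ensembles and nearest-neighbor classifiers into polyhedra, and find the optimal attack by searching each one. Their running time is polynomial in the size of the decomposition. For tree ensembles this size can be exponential in the number of trees, and evasion is NP-hard~\cite{kantchelian}. Our bounds depend on the same measure of model size, without access to the decomposition.

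\subsection{Previous work on black-box attack}

The first global guarantees are those of Lowd and Meek~\cite{lowd} for linear classifiers and of Nelson et al.~\cite{nelson} for classifiers with a convex class. For $\ell_2$ distortion, Nelson et al.\ give a polynomial attack when $A$ is convex and an adversarial starting point is supplied. They also show that a general convex benign region can require exponentially many queries.

For neural networks, the random walk of Brendel et al.~\cite{brendel} was followed by Opt-attack~\cite{cheng}, Sign-OPT~\cite{signopt} and HopSkipJump~\cite{hsja}. Their analyses give convergence to stationary points under regularity assumptions. GeoDA~\cite{geoda} converges to the minimal perturbation when the curvature of the boundary is small. G{\l}uch and Urbanke~\cite{gluch} prove query lower bounds for matching a white-box adversary. Fawzi et al.~\cite{fawzi} relate robustness to noise and adversarial robustness, again under a curvature bound.

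We use several ideas from elsewhere. Our population search is a ``go with the winners'' scheme~\cite{aldous}, and its unbiasedness and martingale analysis are standard for particle methods~\cite{delmoral}. Combining pairs found by pigeonhole is the principle of sieve algorithms~\cite{aks,bkw}, and cancelling noise by averaging goes back to Maurey~\cite{pisier}. Our lower bound uses a random polytope in the manner of Nazarov~\cite{nazarov}. An exponent of order $1/\epsilon^2$ also appears when a polytope with $\epsilon$-separated vertices is learned from an optimization oracle~\cite{bkk}.

\subsection{Difficulty of attacking discontinuous models}

Even one halfspace at distance $r$ covers an exponentially small part of the sphere of radius $2r$. Random queries therefore have to be nearly $\sqrt d$ times longer than the perturbation we seek. Learning an accurate copy of $f$ on such queries does not settle the problem, because the points of interest have negligible probability under their distribution.

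One could instead descend from a distant adversarial point. But $g$ can jump where a ray slips past the edge of a cell, cells can be arbitrarily thin, and the descent may end in the wrong cell. Nor can we run a convex method on one cell at a time, since a label does not tell us when we have left the cell.

\section{Algorithms}

We first reduce the attack to a sampling problem, then solve that problem with hard-label queries, and finally state the guarantees. Throughout,
\[
\beta=1-\delta/4,\qquad K=2^k\ \text{ is the smallest power of two with }\ K\ge d\ln(4/\delta)+3 .
\]

\subsection{An Averaging-based Re-formulation}

We write an adversarial example as $X/s$, with $X\in\R^d$ and $s>0$. Adding two such pairs gives $(X+X')/(s+s')$, a convex combination of the two examples.

\begin{definition}
A \emph{$\varrho$-witness} is a random pair $(X,s)$ such that $s>0$ and $X/s\in A$ almost surely, and
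\begin{equation}\label{eq:witness}
\E\, e^{\ip{b}{X}-s}\le\frac1{e^2N}\qquad\text{for all } \|b\|\le1/\varrho .
\end{equation}
\end{definition}

The example $X/s$ is typically far longer than $\varrho$, yet a witness proves that $r^*\le\varrho$. Otherwise each adversarial cell would lie in a halfspace $\{\ip{b_i}{x}\ge1\}$ with $\|b_i\|\le1/\varrho$. Then $\sum_i e^{\ip{b_i}{X}-s}\ge1$ would always hold, contradicting~\eqref{eq:witness}. Algorithm~\ref{alg:avg} makes this argument constructive.

\begin{algorithm}
\caption{Average adversarial examples}\label{alg:avg}
\begin{algorithmic}[1]
\State \textbf{Input:} hard-label model $f$, a sequence of pairs $(X,s)$ with $s>0$ and $X/s\in A$
\State Create empty lists $L_0,\dots,L_{k-1}$
\For{each input pair $(X,s)$}
\State $j\gets0$
\While{$j<k$ and some $(X',s')\in L_j$ has $(X+X')/(s+s')\in A$}
\State Remove $(X',s')$ from $L_j$
\State $(X,s)\gets(X+X',\,s+s')$, \quad $j\gets j+1$
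\EndWhile
\If{$j=k$} \textbf{return} $X/s$
\EndIf
\State Add $(X,s)$ to $L_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:avg}
Let $A$ be a union of $N$ convex sets. Given $NK$ independent copies of a $\varrho$-witness, Algorithm~\ref{alg:avg} makes at most $2N^2K$ queries and returns a point of $A$. With probability at least $1-e^{-3}$, this point has norm at most $\varrho/\beta$.
\end{lemma}

\subsection{Population Search}

It remains to produce a witness. Rescale so that $r=1$. Gaussian noise conditioned on being adversarial can serve as a witness, but for accuracy $\delta$ the conditioning may take $N^{\Omega(1/\delta)}$ trials. We avoid this cost by growing $X$ gradually.

Fix $c>\cot^2\varphi$. With a constant $C_0\ge5$ that depends only on $c$ and $\varphi$, set
\begin{gather*}
\bar W=15N,\qquad t_0=\lceil 2c\ln M+C_0\rceil,\qquad T=t_0+\lceil(8/\delta)\ln(20\bar W)\rceil,\\
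n_0=\lceil10^3e^{t_0/2}\rceil,\qquad n=10^4\,\bar WT .
\end{gather*}
The \emph{score} of a vector $X$ is
\[
h(X)=\max\{s\in\{\delta,2\delta,3\delta,\dots\}:\ s\le2T,\ X/s\in A\},
\]
with $h(X)=0$ if there is no such $s$. This is a discretization of $\|X\|/g(X)$. We compute it by testing all the grid points, at most $2T/\delta$ of them, because a ray may enter and leave $A$ many times.

Algorithm~\ref{alg:pop} moves a weighted population by Gaussian steps and favors the members whose score rises. A plate makes the total weight grow. Other parts of $A$ may make it grow sooner, but this does no harm: a large total weight yields a witness whatever its cause.

\begin{algorithm}
\caption{Population search for a witness}\label{alg:pop}
\begin{algorithmic}[1]
\State \textbf{Input:} hard-label model $f$, parameters as above
\State Draw $n_0$ independent members $X^i\sim\cN(0,t_0I)$, with weights $w^i=e^{h(X^i)-\beta^2t_0/2}/n_0$
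\For{$t=t_0,\dots,T$}
\State $W_t\gets\sum_iw^i$
\If{$W_t\ge\bar W$}
\State Choose $X=X^i$ with probability $w^i/W_t$
\State \textbf{return} $(X,h(X))$ if $h(X)>0$, and \textsc{fail} otherwise
\EndIf
\State Replace the population by $n$ independent children, each generated as follows:
\State \quad choose a parent $X=X^i$ with probability $w^i/W_t$, and draw $u\sim\cN(0,I)$;
\State \quad the child is $X+u$, with weight $(W_t/n)\,e^{h(X+u)-h(X)-\beta^2/2}$
\EndFor
\State \textbf{return} \textsc{fail}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pop}
Suppose that $P(\theta,1,\varphi,\delta)\subseteq A_0\subseteq A$, where the complement of $A_0$ is a union of $M$ convex sets. Then Algorithm~\ref{alg:pop} returns a pair with probability at least $3/4$. Conditioned on this event, the pair is a $(1/\beta)$-witness.
\end{lemma}

The complete attack runs Algorithm~\ref{alg:pop} independently $3NK$ times and passes the first $NK$ pairs to Algorithm~\ref{alg:avg}.

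\subsection{Theoretical Analysis}

We treat $\varphi$ and $c$ as constants, and $\tO$ hides factors polynomial in $\ln(2MN/\delta)$. The proofs of the two lemmas and of the results below are in the appendix.

\begin{theorem}\label{thm:main}
Fix $\varphi\in(0,\pi/2)$ and $c>\cot^2\varphi$. Suppose that $A$ has $(N,M)$ cells and contains $P(\theta,r,\varphi,\delta)$ for some unknown $\theta$. Given $N,M,r,\delta$, the attack makes
\[
\tO\Big(dN\Big(\frac{M^c}{\delta^2}+\frac N{\delta^4}\Big)\Big)
\]
queries and, with probability at least $0.9$, returns $x\in A$ with $\|x\|\le(1+\delta)r$. Its running time is $\tO(d)$ times this bound.
\end{theorem}

The attack needs no adversarial starting point. It also suffices to know an interval $[r_-,r_+]$ containing $r$. Some power $r'$ of $1+\delta/3$ lies in $[r,(1+\delta/3)r]$, and $(1+\delta/3)^2\le1+\delta$, so $P(\theta,r',\varphi,\delta/3)\subseteq P(\theta,r,\varphi,\delta)$. We try all $O(\delta^{-1}\ln(2r_+/r_-))$ candidate powers and keep the shortest output.

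The exponent of $M$ is optimal, already for finding any adversarial example at all.

\begin{theorem}\label{thm:lower}
Fix $\varphi\in(0,\pi/2)$ and $0<c<\cot^2\varphi$. There is a constant $C$ such that the following holds for $M\ge C$ and $d\ge C\ln M$. For every randomized attack with at most $M^c$ queries, there are a unit vector $\theta$ and an open polyhedron $A$, defined by $M$ inequalities, such that
\[
\{x:\ip\theta x>1,\ \angle(x,\theta)<\varphi\}\ \subseteq\ A\ \subseteq\ \{x:\ip\theta x>1\}
\]
and the attack returns a point of $A$ with probability at most $0.1$.
\end{theorem}

This set has $(1,M)$ cells. It is the adversarial region of a tree with linear splits and $M+1$ leaves. It is also that of a nearest-neighbor rule on $M+1$ points: take an interior point and its reflections in the $M$ hyperplanes.

Linear dependence on $d$ is necessary too. With $Q$ binary answers a deterministic attack has at most $2^Q$ possible outputs, and a fixed point of norm at most $2$ lies in a uniformly random halfspace at distance $1$ with probability at most $e^{-d/8}$.

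Averaging is also useful when there is no plate and no bound on $M$.

\begin{theorem}\label{thm:noise}
Let $A$ be a union of $N$ convex sets, and suppose that $\cN(0,\sigma^2I)$ gives it probability at least $p$. Given $N,\sigma,p,\delta$, one can find with probability at least $0.9$, using $O(dN(N+1/p)\ln(4/\delta))$ queries, a point $x\in A$ with
\[
\|x\|\le(1+\delta)\,\sigma\sqrt{2\ln(e^2N/p)} .
\]
\end{theorem}

For $p\le1/2$ and $N\to\infty$, a union of $N$ halfspaces with orthogonal normals shows that the factor $\sqrt{2\ln(N/p)}$ cannot be reduced.

Finally, the classifier need not have few cells itself. It is enough that it agrees with such a classifier outside a thin radial shell.

\begin{proposition}\label{prop:shell}
Let $A$ be any Borel set, and suppose that $(1+\xi)A\subseteq A_0\subseteq A$ for some $\xi\ge0$ and some $A_0$ satisfying the hypotheses of Theorem~\ref{thm:main}. Replace $s+s'$ by $(s+s')/(1+\xi)$ throughout Algorithm~\ref{alg:avg}. Then Theorem~\ref{thm:main} holds for $A$ with distortion $(1+\xi)^k(1+\delta)r$.
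\end{proposition}

Since $k=\log_2K$, for constant $\delta$ the labels may be arbitrary in a shell of relative thickness of order $\delta/\log d$, at the cost of a factor $1+O(\delta)$.

\section{Consequences for specific models}

We now express Theorem~\ref{thm:main} in terms of the usual benchmarks. In this section the attacker knows an interval $[r_-,r_+]$ containing the benchmark distortion, and $\tO$ also hides $\ln(2r_+/r_-)$. In the corollaries $A$ has $(N,M)$ cells, and each guarantee holds with probability at least $0.9$. We write $B(y,\rho)$ for an open ball.

\subsection{Robust adversarial examples}

For $\epsilon\in(0,1)$, call $y\ne0$ \emph{$\epsilon$-robust} if $B(y,\epsilon\|y\|)\subseteq A$.

\begin{corollary}\label{cor:robust}
Fix $\epsilon$ and $c>1/\epsilon^2-1$. If $y$ is $\epsilon$-robust, then $\tO(dN(M^c+N))$ queries suffice to find $x\in A$ with $\|x\|\le\|y\|$. This is false for every $c<1/\epsilon^2-1$.
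\end{corollary}

Table~\ref{tab} lists the consequences. Splits may be arbitrary linear tests. The cells are, in order, leaves, Voronoi cells, tuples of leaves, and activation patterns together with a label.

\begin{table}[h]
\centering
\caption{Queries needed to match the best $\epsilon$-robust example, for fixed $\epsilon\le1/4$. The lower bounds hold in sufficiently high dimension.}\label{tab}
\begin{tabular}{lccc}
\toprule
Model & $N,M\le$ & Upper bound & Lower bound\\
\midrule
Decision tree with $\ell$ leaves & $\ell$ & $\tO(d\,\ell^{1/\epsilon^2+o(1)})$ & $\ell^{1/\epsilon^2-1-o(1)}$\\
Nearest neighbor on $\ell$ points & $\ell$ & $\tO(d\,\ell^{1/\epsilon^2+o(1)})$ & $\ell^{1/\epsilon^2-1-o(1)}$\\
GBDT with $m$ trees of bounded size & $2^{O(m)}$ & $\tO(d\,2^{O(m)})$ & $2^{\Omega(m)}$\\
Binary ReLU network with $m$ neurons & $2^{m}$ & $\tO(d\,2^{O(m)})$ & $2^{\Omega(m)}$\\
\bottomrule
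\end{tabular}
\end{table}

The first two lower bounds come from Theorem~\ref{thm:lower}. The other two show that the number of cells cannot be replaced by the number of parameters.

\begin{proposition}\label{prop:ens}
Let $d\ge m$. For every attack with $Q$ queries, there is an ensemble of $m$ stumps with a $\frac14$-robust example of norm $1$ on which the attack finds an adversarial example with probability at most $(Q+1)e^{-m/8}$. The same holds for networks with $m$ ReLU neurons.
\end{proposition}

\subsection{The minimal adversarial example}

Suppose that $r^*>0$, and let $x^*$ be a point of norm $r^*$ in the closure of $A$.

\begin{corollary}\label{cor:min}
In each of the following cases, the attack finds $x\in A$ with $\|x\|\le(1+\delta)r^*$.
\begin{enumerate}
\item[(a)] \emph{Flat boundary.} $A$ contains the half-ball $B(x^*,\epsilon r^*)\cap\{x:\ip{x^*}{x-x^*}>0\}$. For fixed $\epsilon>0$ and $c>1/\epsilon^2$, the cost is $\tO(dN(M^c/\delta^3+N/\delta^5))$. No exponent $c<1/\epsilon^2$ is possible.
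\item[(b)] \emph{Well-rounded cell.} The point $x^*$ lies in the closure of a convex subset of $A$ that contains a ball $B(z,\|z\|/\kappa)$, with $z\neq0$ and $\kappa\ge1$. For fixed $\kappa$ and $\delta$, the cost is $\tO(dN(M^{4\kappa^2/\delta^2}+N))$.
\end{enumerate}
\end{corollary}

Case (b) allows $x^*$ to be a corner. It covers every nearest-neighbor rule whose training points lie within distance $D$ of the original example and whose classes are $\Delta$ apart, with $\kappa=2D/\Delta$. Indeed, for an adversarial training point $z$, the points strictly closer to $z$ than to every benign training point form a convex subset of $A$. This subset contains $B(z,\Delta/2)$, and the closures of these subsets cover the closure of $A$.

\section{Conclusion}

We gave a hard-label attack with a global guarantee for classifiers made of convex cells. Its cost is linear in the dimension and polynomial in the number of cells, and the exponent of the number of benign cells is optimal. For models with polynomially many cells, hiding scores and gradients therefore does not protect adversarial examples of constant relative width. We have not optimized the constants or the powers of $N$ and $1/\delta$, and we make no claim about practical performance. The results concern $\ell_2$ distortion with unrestricted queries; other norms and bounded query domains are not treated here.

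\begin{thebibliography}{99}
\small
\bibitem{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, R.~Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{carlini} N.~Carlini, D.~Wagner. Towards evaluating the robustness of neural networks. \emph{IEEE S\&P}, 2017.
\bibitem{brendel} W.~Brendel, J.~Rauber, M.~Bethge. Decision-based adversarial attacks: reliable attacks against black-box machine learning models. \emph{ICLR}, 2018.
\bibitem{cheng} M.~Cheng, T.~Le, P.-Y.~Chen, J.~Yi, H.~Zhang, C.-J.~Hsieh. Query-efficient hard-label black-box attack: an optimization-based approach. arXiv:1807.04457, 2018.
\bibitem{yang} Y.-Y.~Yang, C.~Rashtchian, Y.~Wang, K.~Chaudhuri. Robustness for non-parametric classification: a generic attack and defense. \emph{AISTATS}, 2020.
\bibitem{kantchelian} A.~Kantchelian, J.~D.~Tygar, A.~D.~Joseph. Evasion and hardening of tree ensemble classifiers. \emph{ICML}, 2016.
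\bibitem{lowd} D.~Lowd, C.~Meek. Adversarial learning. \emph{KDD}, 2005.
\bibitem{nelson} B.~Nelson, B.~Rubinstein, L.~Huang, A.~D.~Joseph, S.~J.~Lee, S.~Rao, J.~D.~Tygar. Query strategies for evading convex-inducing classifiers. \emph{JMLR} 13, 2012.
\bibitem{signopt} M.~Cheng, S.~Singh, P.~Chen, P.-Y.~Chen, S.~Liu, C.-J.~Hsieh. Sign-OPT: a query-efficient hard-label adversarial attack. \emph{ICLR}, 2020.
\bibitem{hsja} J.~Chen, M.~I.~Jordan, M.~J.~Wainwright. HopSkipJumpAttack: a query-efficient decision-based attack. \emph{IEEE S\&P}, 2020.
\bibitem{geoda} A.~Rahmati, S.-M.~Moosavi-Dezfooli, P.~Frossard, H.~Dai. GeoDA: a geometric framework for black-box adversarial attacks. \emph{CVPR}, 2020.
\bibitem{gluch} G.~G{\l}uch, R.~Urbanke. Query complexity of adversarial attacks. \emph{ICML}, 2021.
\bibitem{fawzi} A.~Fawzi, S.-M.~Moosavi-Dezfooli, P.~Frossard. Robustness of classifiers: from adversarial to random noise. \emph{NIPS}, 2016.
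\bibitem{aldous} D.~Aldous, U.~Vazirani. ``Go with the winners'' algorithms. \emph{FOCS}, 1994.
\bibitem{delmoral} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{aks} M.~Ajtai, R.~Kumar, D.~Sivakumar. A sieve algorithm for the shortest lattice vector problem. \emph{STOC}, 2001.
\bibitem{bkw} A.~Blum, A.~Kalai, H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{JACM} 50, 2003.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{nazarov} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, 2003.
\bibitem{bkk} C.~Bhattacharyya, R.~Kannan, A.~Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.
\end{thebibliography}

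\newpage
\section{Appendix}

We use three standard tail bounds, valid for $v\ge0$. A standard Gaussian variable exceeds $v$ with probability $\bar\Phi(v)\le e^{-v^2/2}$, and $\bar\Phi(v)=e^{-(1+o(1))v^2/2}$ as $v\to\infty$. A standard Gaussian vector in $\R^d$ has norm above $\sqrt d+v$ with probability at most $e^{-v^2/2}$. For a uniform unit vector $\theta$ and a fixed unit vector $x$, we have $\Pr[\ip\theta x>v]\le e^{-dv^2/2}$.

\subsection{Proof of Lemma~\ref{lem:avg}}

\paragraph{Termination.}
Every pair that the algorithm holds represents a point of $A$. A pair enters $L_j$ only if its sum with each current member of $L_j$ represents a point outside $A$. By convexity, no two members of $L_j$ then represent points of the same cell, so $|L_j|\le N$.

A member of $L_j$ is a sum of $2^j$ input pairs, and different members use disjoint inputs. The lists thus account for at most $N(1+2+\dots+2^{k-1})<NK$ inputs, so the algorithm returns a point of $A$ within $NK$ inputs. Each scan of a list costs at most $N$ queries and ends in a merge or an insertion. There are at most $NK$ of each, which gives $2N^2K$ queries.

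\paragraph{Distortion.}
Let the inputs be $(X_i,s_i)$ for $i\le NK$. For a set $I$ of $K$ indices, put $X_I=\sum_{i\in I}X_i$ and $s_I=\sum_{i\in I}s_i$. The output is $X_I/s_I$ for some such $I$, so it suffices to bound all of these points at once.

Fix $I$, and let $F_I$ be the average of $e^{\ip b{X_I}-s_I}$ over $b\in B(0,1/\varrho)$. By independence and~\eqref{eq:witness},
\[
\E F_I\le(e^2N)^{-K}.
\]
Suppose that $\|X_I\|/s_I>\varrho/\beta$. The ball of radius $(1-\beta)/\varrho$ centered at $\beta X_I/(\varrho\|X_I\|)$ lies in $B(0,1/\varrho)$ and takes up a fraction $(\delta/4)^d$ of its volume. By Jensen's inequality, the average of $e^{\ip b{X_I}-s_I}$ over this smaller ball is at least $e^{\beta\|X_I\|/\varrho-s_I}\ge1$. Hence $F_I\ge(\delta/4)^d$.

There are $\binom{NK}K\le(eN)^K$ sets $I$. Markov's inequality and a union bound give
\[
\Pr\big[\exists I:\ \|X_I\|/s_I>\varrho/\beta\big]\le(eN)^K(4/\delta)^d(e^2N)^{-K}=(4/\delta)^de^{-K}\le e^{-3}.
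\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:pop}}

Write $P=P(\theta,1,\varphi,\delta)$. For the analysis, let the population evolve up to generation $T$ even if the algorithm has returned. Let $\tau$ be the first $t\le T$ with $W_t\ge\bar W$, and $\tau=\infty$ if there is none. Let $\mathcal F_t$ be the history of the population up to generation $t$.

\paragraph{Step 1: unbiasedness.}
For a function $\psi\ge0$, define
\[
\Gamma_t(\psi)=e^{\beta^2t/2}\sum_iw^i\,e^{-h(X^i)}\,\psi(X^i),
\]
where the sum is over generation $t$. Then $\Gamma_{t_0}(\psi)$ is the empirical mean of $\psi$ over $n_0$ samples from $\cN(0,t_0I)$. The update rule gives
\[
\E[\Gamma_{t+1}(\psi)\mid\mathcal F_t]=e^{\beta^2(t+1)/2}\;n\sum_i\frac{w^i}{W_t}\cdot\frac{W_t}n\,e^{-h(X^i)-\beta^2/2}\;\E_u\psi(X^i+u)=\Gamma_t\big(\E_u\psi(\cdot+u)\big).
\]
Consequently $\E\Gamma_t(\psi)$ is the mean of $\psi$ under $\cN(0,tI)$. Moreover, for every $b\in\R^d$,
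\[
Y_t(b)=\Gamma_t\big(e^{\ip b{\cdot}-t\|b\|^2/2}\big)
\]
is a nonnegative martingale with mean $1$.

\paragraph{Step 2: the exponential moment.}
On the event $\tau\le T$, let $X$ be the member chosen by the algorithm. For $\|b\|\le\beta$,
\[
\sum_iw^ie^{\ip b{X^i}-h(X^i)}=e^{t(\|b\|^2-\beta^2)/2}\,Y_t(b)\le Y_t(b).
\]
Since $W_\tau\ge\bar W$, optional stopping yields
\begin{equation}\label{eq:mgf}
\E\big[e^{\ip bX-h(X)}\,\mathbf 1\{\tau\le T\}\big]\le\frac{\E\,Y_{\min(\tau,T)}(b)}{\bar W}=\frac1{15N}.
\end{equation}
Taking $b=0$ shows that $\Pr[\tau\le T,\ h(X)=0]\le1/15$. So far we have used no property of $A$.

\paragraph{Step 3: the plate forces a high score.}
Let $B_1,\dots,B_M$ be nonempty convex sets whose union is the complement of $A_0$, repeating a set if necessary. Each is disjoint from the open convex set $P$. So there are $a_j\in\R^d$ and $c_j\in\R$ with $\ip{a_j}{\cdot}<c_j$ on $P$ and $\ip{a_j}{\cdot}\ge c_j$ on $B_j$. Choose a unit vector $e_j\perp\theta$ such that $a_j\in\mathrm{span}(\theta,e_j)$, and define
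\[
G=\big\{X:\ 2<\ip\theta X\le2T,\quad |\ip{e_j}X|<\ip\theta X\tan\varphi\ \text{ for all } j\le M\big\}.
\]
We claim that
\begin{equation}\label{eq:score}
h(X)\ge\ip\theta X-1\qquad\text{for all }X\in G .
\end{equation}
Let $s$ be the largest multiple of $\delta$ strictly below $\ip\theta X$, and put $x=X/s$. Then $s\ge\ip\theta X-\delta>1$, so $1<\ip\theta x<1+\delta$. For each $j$, the projection $x_j=\ip\theta x\theta+\ip{e_j}xe_j$ therefore lies in $P$. Hence $\ip{a_j}x=\ip{a_j}{x_j}<c_j$, and $x\notin B_j$. Thus $x\in A_0\subseteq A$ and $h(X)\ge s$, which proves~\eqref{eq:score}.

Next we show that $G$ is likely under $\cN(t\theta,tI)$. Choose $\eta\in(0,1/2)$ with $(1-\eta)^2\tan^2\varphi\ge1/c$. For $5\le t\le T$, a vector $X$ lies in $G$ if $|\ip\theta X-t|\le\eta t$ and $|\ip{e_j}X|<(1-\eta)t\tan\varphi$ for all $j$. So the probability $q_t$ that $X\sim\cN(t\theta,tI)$ lies outside $G$ satisfies
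\[
q_t\le2e^{-\eta^2t/2}+2Me^{-t/(2c)} .
\]
Since $t_0\ge2c\ln M+C_0$, we can choose $C_0=C_0(c,\varphi)$ so that $\sum_{t=t_0}^Tq_t\le10^{-3}$.

\paragraph{Step 4: the population does not lose the plate.}
Write $Y_t=Y_t(\theta)=\sum_iy^i$, where
\[
y^i=w^i\exp\big(\ip\theta{X^i}-h(X^i)-t(1-\beta^2)/2\big).
\]
By~\eqref{eq:score} and $(1-\beta^2)/2\ge\delta/8$,
\begin{equation}\label{eq:ratio}
y^i\le e^{1-t\delta/8}\,w^i\qquad\text{whenever }X^i\in G .
\end{equation}
Let $Z_t$ be the sum of $y^i$ over the members outside $G$. Step 1 gives $\E Z_t=q_t$. By Markov's inequality,
\begin{equation}\label{eq:e1}
\Pr\Big[\sum_{t=t_0}^TZ_t>0.1\Big]\le0.01 .
\end{equation}

The initial value $Y_{t_0}$ is at least the empirical mean of $e^{\ip\theta X-t_0/2}\,\mathbf 1\{\ip\theta X\le t_0\}$ over $n_0$ samples from $\cN(0,t_0I)$. This variable has mean $1/2$ and is at most $e^{t_0/2}$, so its variance is at most $e^{t_0/2}/2$. By Chebyshev's inequality,
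\begin{equation}\label{eq:e2}
\Pr[Y_{t_0}<0.4]\le0.05 .
\end{equation}

A child of member $i$ contributes $(W_t/n)(y^i/w^i)\,e^{\ip\theta u-1/2}$ to $Y_{t+1}$. Given $\mathcal F_t$, the total contribution of the children whose parent lies in $G$ therefore has mean $Y_t-Z_t$. Let $D_{t+1}$ be its deviation from that mean. The other children contribute nonnegative amounts, so
\begin{equation}\label{eq:rec}
Y_{t+1}\ge Y_t-Z_t+D_{t+1}.
\end{equation}
The children are conditionally independent, and $\E e^{2\ip\theta u-1}=e$. With~\eqref{eq:ratio} this gives
\[
\E[D_{t+1}^2\mid\mathcal F_t]\le n\sum_{i:\,X^i\in G}\frac{w^i}{W_t}\Big(\frac{W_t}n\cdot\frac{y^i}{w^i}\Big)^2e\ \le\ \frac{e^2\,W_tY_t}n .
\]
The terms of $S=\sum_{t=t_0}^{T-1}D_{t+1}\mathbf 1\{W_t<\bar W\}$ are martingale differences, and $\E Y_t=1$. Thus $\E S^2\le e^2\bar WT/n=10^{-4}e^2$, and
\begin{equation}\label{eq:e3}
\Pr[|S|>0.1]\le0.08 .
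\end{equation}

Suppose that none of the events in~\eqref{eq:e1}, \eqref{eq:e2} and~\eqref{eq:e3} occurs, and that $\tau=\infty$. Summing~\eqref{eq:rec} gives $Y_T-Z_T\ge0.4-0.1-0.1=0.2$. On the other hand, \eqref{eq:ratio} and the choice of $T$ give
\[
Y_T-Z_T\le e^{1-T\delta/8}\,W_T\le e/20<0.2 .
\]
This contradiction shows that $\Pr[\tau\le T]\ge0.86$.

\paragraph{Step 5: conclusion.}
By Steps 2 and 4, a pair is returned with probability at least $0.86-1/15>3/4$. It satisfies $X/h(X)\in A$ by the definition of $h$. By~\eqref{eq:mgf}, its conditional exponential moment is at most $\frac43\cdot\frac1{15N}\le\frac1{e^2N}$ for all $\|b\|\le\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Rescale so that $r=1$, and apply Lemma~\ref{lem:pop} with $A_0=A$. In an unlimited sequence of independent runs, the first $NK$ returned pairs are independent copies of a $(1/\beta)$-witness. By Hoeffding's inequality, they all appear within $3NK$ runs except with probability $\exp(-6NK(5/12)^2)\le e^{-4}$. By Lemma~\ref{lem:avg}, except with probability $e^{-3}$ their average has norm at most
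\[
1/\beta^2\le1/(1-\delta/2)\le1+\delta .
\]
The two failure probabilities add up to less than $0.1$.

The number of queries is at most $3NK(n_0+nT)(2T/\delta)+2N^2K$. Here $K=O(d\ln(4/\delta))$, $n_0=O(M^c)$, $n=O(NT)$ and $T=O(\delta^{-1}\ln(2MN))$, which gives the stated bound. Forming a query takes $O(d)$ operations, and choosing a parent takes logarithmic time once the cumulative weights are computed. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $\eta\in(0,1/3)$ such that $c'=(1-3\eta)^2\cot^2\varphi>c$. Let $\theta$ be a uniform unit vector and let $u_1,\dots,u_{M-1}\sim\cN(0,I)$, all independent. Write $x_\perp=x-\ip\theta x\theta$, and define
\[
A=\big\{x:\ \ip\theta x>1,\quad\ip{u_j}{x_\perp}<(1+\eta)\sqrt d\,\ip\theta x\tan\varphi\ \text{ for all }j\big\}.
\]
Let $E$ be the event that $\|u_j\|\le(1+\eta)\sqrt d$ for all $j$. For large $C$ we have $\Pr[E]\ge1-Me^{-\eta^2d/2}\ge1/2$. On $E$, both inclusions in the theorem hold, by the Cauchy--Schwarz inequality.

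Fix $x\ne0$, and put $v=(1-3\eta)\cot\varphi\,\sqrt{2(\ln M)/d}$. The probability that $\ip\theta x>v\|x\|$ is at most $M^{-c'}$. If $\ip\theta x\le0$, then $x\notin A$. In the remaining case, $\|x_\perp\|\ge\sqrt{1-v^2}\,\|x\|\ge(1-\eta)\|x\|$ for large $C$. Given $\theta$, the variables $\ip{u_j}{x_\perp}/\|x_\perp\|$ are independent standard Gaussians, and $x\in A$ requires all of them to be less than
\[
\frac{(1+\eta)(1-3\eta)}{1-\eta}\sqrt{2\ln M}\le(1-\eta)\sqrt{2\ln M}.
\]
Hence, uniformly in $x$,
\[
\Pr[x\in A]\le M^{-c'}+\exp\Big(-(M-1)\,\bar\Phi\big((1-\eta)\sqrt{2\ln M}\big)\Big)\le2M^{-c'}
\]
for large $M$, because the second term is $\exp(-M^{2\eta-\eta^2-o(1)})$.

Run the attack with every query answered ``benign''. Its queries and its output are at most $M^c+1$ points, independent of $A$. If none of them lies in $A$, the true run is the same and fails. The success probability conditioned on $E$ is therefore at most $4(M^c+1)M^{-c'}$, which is below $0.1$ for large $M$. So some instance in $E$ has success probability at most $0.1$. \qed

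\medskip
A starting point does not help. We can add to $A$ a fixed, known halfspace at any distance $R$ and give the attacker a point of it. The same argument applies to finding an example of norm less than $R$.

\subsection{Proof of Theorem~\ref{thm:noise}}

Let $\varrho=\sigma\sqrt{2\ln(e^2N/p)}$ and $s=\varrho^2/\sigma^2$. Draw $x\sim\cN(0,\sigma^2I)$ conditioned on $x\in A$. For $\|b\|\le1/\varrho$,
\[
\E\, e^{\ip b{sx}-s}\le\frac1p\exp\Big(\frac{s^2\sigma^2}{2\varrho^2}-s\Big)=\frac{e^{-s/2}}p=\frac1{e^2N},
\]
so $(sx,s)$ is a $\varrho$-witness. By a Chernoff bound, $\lceil4NK/p\rceil$ trials of rejection sampling give $NK$ copies except with probability $e^{-4}$. Lemma~\ref{lem:avg} and $1/\beta\le1+\delta$ finish the proof. \qed

\subsection{Proof of Proposition~\ref{prop:shell}}

Lemma~\ref{lem:pop} applies as stated. In the modified Algorithm~\ref{alg:avg}, every stored pair has $X/s\in A$, and hence $(1+\xi)X/s\in A_0$. If two of these dilated points lie in the same cell of $A_0$, then $(1+\xi)(X+X')/(s+s')\in A_0\subseteq A$, and this is the point that is tested. So again $|L_j|\le N$. Merges occur only between pairs of the same level, so the output is $(1+\xi)^kX_I/s_I$ for a set $I$ of $K$ inputs. The bound on $\|X_I\|/s_I$ in the proof of Lemma~\ref{lem:avg} is unchanged. \qed

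\subsection{Proofs for Section 4}

\paragraph{Corollary~\ref{cor:robust}.}
Scale so that $\|y\|=1$. Choose $\varphi<\arcsin\epsilon$ with $\cot^2\varphi<c$, and put $r=1-\epsilon^2$. A point $x$ with $\ip yx=r$ and $\angle(x,y)\le\varphi$ satisfies
\[
\|x-y\|^2\le\epsilon^4+r^2\tan^2\varphi<\epsilon^4+\epsilon^2(1-\epsilon^2)=\epsilon^2 .
\]
So there is $\delta=\delta(\epsilon,c)>0$ with $P(y,r,\varphi,\delta)\subseteq B(y,\epsilon)$ and $(1+\delta)r\le1$. Apply Theorem~\ref{thm:main} with the search over distances described after it. Conversely, when $\sin\varphi=\epsilon$, the point $\theta/(1-\epsilon)$ is $\epsilon$-robust in the instance of Theorem~\ref{thm:lower}. There $\cot^2\varphi=1/\epsilon^2-1$ and $N=1$, and we may take $d=\lceil C\ln M\rceil$. \qed

\paragraph{Corollary~\ref{cor:min}.}
For (a), choose $\varphi$ with $\tan\varphi<\epsilon$ and $\cot^2\varphi<c$. Every point of $P(x^*/r^*,r^*,\varphi,\delta)$ is within distance $r^*\sqrt{\delta^2+(1+\delta)^2\tan^2\varphi}$ of $x^*$. The plate therefore lies in the half-ball once $\delta\le\delta_0(\epsilon,c)$. Apply Theorem~\ref{thm:main} with $\min(\delta,\delta_0)$; the search over distances costs one more factor $1/\delta$. The instance of Theorem~\ref{thm:lower} with $\tan\varphi=\epsilon$ contains the required half-ball at $x^*=\theta$, which gives the lower bound.

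For (b), put $\lambda=\delta r^*/\|z\|\in(0,1]$ and $y=(1-\lambda)x^*+\lambda z$. Then $\|y\|\le(1+\delta)r^*$, and convexity gives $B(y,\delta r^*/\kappa)\subseteq A$. So $y$ is $\delta/(2\kappa)$-robust, and Corollary~\ref{cor:robust} applies with $c=4\kappa^2/\delta^2$. \qed

\paragraph{Proposition~\ref{prop:ens}.}
Let $\zeta\in\{-1,1\}^m$ be uniform, and let $y=\zeta/\sqrt m$, padded with zeros. Consider
\[
A_1=\Big\{x:\sum_{i\le m}\mathbf 1\Big\{\zeta_ix_i>\frac1{2\sqrt m}\Big\}\ge\frac{3m}4\Big\},\qquad
A_2=\Big\{x:\sum_{i\le m}\max\Big(0,\frac1{\sqrt m}-\zeta_ix_i\Big)\le\frac{\sqrt m}4\Big\}.
\]
Neither set contains the origin. If $\|x-y\|<1/4$, then fewer than $m/4$ coordinates of $x-y$ have magnitude at least $1/(2\sqrt m)$, and $\sum_{i\le m}|x_i-y_i|<\sqrt m/4$. So $y$ is $\frac14$-robust for both sets.

Membership in either set requires $\zeta_ix_i>0$ for at least $3m/4$ indices. For a fixed $x$ this has probability at most $e^{-m/8}$, by Hoeffding's inequality. Comparing with the run in which every answer is ``benign'', as in the proof of Theorem~\ref{thm:lower}, gives the claim. \qed

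\end{document}
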